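\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\ud}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pk}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lmm}{Lemma}

\begin{document}

\title[Peaks of Gaussian Fields]{Peaks of Rough Gaussian Fields and H\"older Continuity after a Change of Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance of the increments of a Gaussian field determines its H\"older exponent. We show that for rough fields it also determines the number of peaks. Suppose that the parameter space is compact and doubling, and that the standard deviation of an increment is comparable to the $H$th power of the distance, $0<H<1$. Then the number of peaks of prominence greater than $\epsilon$ is at least of the order of the $\epsilon$-covering number of the canonical metric. On a space of bounded turning, such as a cube, it is of exactly this order. Neither stationarity nor local nondeterminism is assumed. On a Euclidean cube we deduce that no homeomorphism, even one depending on the sample, improves the H\"older exponent, and that Mandelbrot's number--area exponent for islands is correct at almost every level with positive local time.
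\end{abstract}

\keywords{Gaussian fields, H\"older continuity, Kolmogorov--\v{C}entsov condition, local maxima, metric entropy, persistent homology.}

\subjclass[2020]{60G15, 60G17, 60G60, 55N31}

\maketitle

\section{Introduction}

Throughout, $X=(X_t)_{t\in T}$ is a centered Gaussian field on a compact metric space $(T,\dist)$. We put
$$
d_X^2(s,t):=\E[(X_s-X_t)^2],
$$
and write $N(\epsilon)$ for the least number of closed $d_X$-balls of radius $\epsilon$ that cover $T$.

For a continuous function $g$ on $T$ let $m_g(s,t):=\sup_\Gamma\min_\Gamma g$, where $\Gamma$ runs through the compact connected sets containing $s$ and $t$, and $\sup\emptyset=-\infty$. This is the height of the highest pass between $s$ and $t$. The \emph{number of peaks} $M_g(\epsilon)$ is the largest size of a set in which any two points satisfy
\begin{equation}\label{sep}
m_g(s,t)<\min\{g(s),g(t)\}-\epsilon .
\end{equation}
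On a cube, $M_g(\epsilon)$ counts the summits of topographic prominence greater than $\epsilon$, the highest one included. Equivalently, it counts the bars longer than $\epsilon$ in the degree zero persistence barcode of the superlevel sets. It is unchanged by homeomorphisms of $T$. It is lower semicontinuous in $g$, and hence measurable.

We begin with what is known about the relation between $d_X$, regularity and peaks.

Azmoodeh, Sottinen, Viitasaari and Yazigi \cite{ASVY} proved that the Kolmogorov--\v{C}entsov condition is necessary as well as sufficient: \emph{A Gaussian process on an interval is H\"older continuous of every order below $H$ exactly when}
\begin{equation}\label{KC}
d_X(s,t)\le c_\delta|t-s|^{H-\delta}\quad\mbox{\emph{for every} }\delta>0 .
\end{equation}
Their proof works on a cube too. Both sides of the equivalence refer to a given parametrization, so one may ask if the roughness detected by $d_X$ can be removed by another one. On an interval the answer follows from a result of Jain and Monrad \cite{JM}: \emph{If the paths have finite $p$-variation, then so has $d_X$.} In several variables the situation is different. If $W$ is a Brownian motion and $\xi$ is an independent standard Gaussian variable, then
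\begin{equation}\label{ridge}
X_{t_1,t_2}=W_{t_1}+\xi t_2
\end{equation}
is as rough as $W$. But it has no interior local maximum, and it becomes linear under the substitution $(t_1,t_2)\mapsto(t_1,t_2-W_{t_1}/\xi)$.

Peaks are an obstruction to such a smoothing: \emph{A function on $[0,1]^n$ that is H\"older continuous of order $a$ has $M_g(\epsilon)=O(\epsilon^{-n/a})$.} See Cohen-Steiner, Edelsbrunner, Harer and Mileyko \cite{CEHM} for Lipschitz functions, and Perez \cite{Perez} for H\"older functions and for the sharpness of the exponent in the sense of Baire category.

Lower bounds for random functions are known when there is further structure. For smooth fields local maxima are counted by the Kac--Rice formula \cite{AT}. In one variable peaks are the same as oscillations; see Neveu and Pitman \cite{NP} for the Brownian motion and Picard \cite{Picard} for the fractional one. Tran \cite{Tran} showed that the local maxima of the Brownian sheet are dense. A general way to produce a peak, used by Nazarov and Sodin \cite{NS} for nodal domains, is to shift the field by an explicit bump from its Cameron--Martin space. For rough fields such bumps are supplied by strong local nondeterminism (cf.\ \cite{Xiao}), a condition on arbitrarily many points at once. The two-point condition $d_X(s,t)\asymp|t-s|^H$, which suffices for the dimension of the graph \cite{Adler}, supplies no evident bump. By Assouad's embedding theorem \cite{Assouad} it is satisfied even by some finite sums $\sum_{i\le m}\xi_iF_i(t)$.

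We prove that the two-point condition is nevertheless enough when $H<1$. To our knowledge, in two or more variables even the existence of an interior local maximum had not been derived from it.

\section{Main Theorem}

Fix $H\in(0,1)$ and $L\ge1$. In this section we assume that $T$ is \emph{doubling}, that is, every ball is covered by $L$ balls of half the radius, and that
\begin{equation}\label{two-sided}
L^{-1}\dist(s,t)^H\le d_X(s,t)\le L\dist(s,t)^H,\qquad s,t\in T .
\end{equation}
Then $X$ has a continuous version, which we always use. We say that $T$ has \emph{bounded turning} if any two points $s,t$ lie in a compact connected set of diameter at most $L\dist(s,t)$. The letters $c$ and $C$ denote positive constants that depend only on $H$ and $L$ and may change between occurrences.

\begin{thm}\label{thm:main}
Let $T$ be doubling and let \eqref{two-sided} hold with $0<H<1$. Then
\begin{equation}\label{lower}
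\P\big[M_X(\epsilon)\le uN(\epsilon)\big]\le Cu^c\quad\mbox{for all }\epsilon>0,\ 0<u<1 .
\end{equation}
If $T$ also has bounded turning, then
\begin{equation}\label{mean}
cN(\epsilon)\le\E[M_X(\epsilon)]\le CN(\epsilon)\quad\mbox{for all }\epsilon>0,
\end{equation}
and almost surely, for all sufficiently small $\epsilon$,
\begin{equation}\label{as}
|\log\epsilon|^{-C}N(\epsilon)\le M_X(\epsilon)\le|\log\epsilon|^{C}N(\epsilon).
\end{equation}
The same statements hold for $M_{X+f}$ if $f$ is deterministic and $|f(s)-f(t)|\le Ld_X(s,t)$.
\end{thm}

Three features of the theorem should be noted: (i) only the order of magnitude of $d_X$ enters, (ii) the increments at different places and scales may be arbitrarily dependent, and (iii) $T$ need not have any linear or smooth structure. The restriction $H<1$ cannot be dropped. A Gaussian linear function on a cube satisfies \eqref{two-sided} with $H=1$ and has one peak. The rough field \eqref{ridge} on $[0,1]^2$ satisfies \eqref{two-sided} with $H=1$ and $\dist=d_X$. It has $N(\epsilon)\asymp\epsilon^{-3}$, but only $\E[M_X(\epsilon)]=\E[M_W(\epsilon)]\asymp\epsilon^{-2}$. We do not know what remains true if the two exponents in \eqref{two-sided} are relaxed to $H\pm\delta$ as in \eqref{KC}.

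The plan of the proof is as follows. Subtracting a large multiple of $d_X^2(\cdot,t)$ from $X$ forces a maximum near $t$. Lemma \ref{lmm:stable} shows that the location $p$ of this maximum is very stable, and this makes the maximum sharper than quadratic. But the term we subtracted is a multiple of $d_X^2(\cdot,p)$, up to a constant and a Cameron--Martin function. So it can be removed, and $X$ itself has a peak with positive probability (Lemma \ref{lmm:create}). Lemmas \ref{lmm:flat} and \ref{lmm:boost} raise this probability to one.

From now on $d=d_X$, $B(t,r)$ is a closed $d$-ball, and $\osc_Bg=\sup_Bg-\inf_Bg$. The triangle inequality for $\dist$ gives, for any points $t_0,\dots,t_k$,
\begin{equation}\label{chain}
d(t_0,t_k)^{1/H}\le L^{2/H}\sum_{i=1}^kd(t_{i-1},t_i)^{1/H}.
\end{equation}
For $\rho\le r$ the ball $B(t,r)$ is covered by $C(r/\rho)^C$ balls of radius $\rho$ centered in it. Hence Dudley's entropy bound and Gaussian concentration (see \cite[Ch.~1--2]{AT}) give
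\begin{equation}\label{modulus}
\E\big[\sup\{|X_s-X_{s'}|:\ s,s'\in B(t,r),\ d(s,s')\le\rho\}\big]\le C\rho\sqrt{\log(2r/\rho)}
\end{equation}
and, with a constant $C_0\ge1$ and for all $\lambda>0$,
\begin{equation}\label{osc}
\E[\osc_{B(t,r)}X]\le C_0r,\qquad \P[\osc_{B(t,r)}X>\lambda r]\le Ce^{-c\lambda^2}.
\end{equation}

Write $g\in\Pk(B,\eta)$ if there are an open set $U\subset B$ and a point $p\in U$ such that $g<g(p)-\eta$ on $\partial U$. The set $\Pk(B,\eta)$ is open in $C(T)$. A connected set that contains $p$ and leaves $U$ meets $\partial U$. Therefore, if $g\in\Pk(B_i,\eta)$ for $k$ disjoint balls $B_i$, then the corresponding points satisfy \eqref{sep} with $\epsilon=\eta$, and $M_g(\eta)\ge k$.

The first lemma concerns the movement of a maximizer under a rotation of the noise. This perturbation is familiar from Chatterjee's work \cite{Chatterjee}, and the control of its effect by Gaussian surface area goes back to Pisier and Ledoux, see \cite{Ledoux}. What we need is the summability over scales, which comes from $H<1$.

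\begin{lmm}\label{lmm:stable}
Let $S\subset T$ be finite, let $f:S\to\R$, and let $X'$ be an independent copy of $X$. Let $\tau_\theta$ be the almost surely unique maximizer on $S$ of $X\cos\theta+X'\sin\theta+f$. There is a function $\psi\ge0$ such that, for all $\theta,\rho>0$,
$$
\P[d(\tau_0,\tau_\theta)\ge\rho]\le\frac{\theta}{\rho}\,\psi(\rho)
\qquad\mbox{and}\qquad
\sum_{j\in\mathbb{Z}}\psi(2^j\rho)\le C\,\E\big[\max_SX\big].
$$
\end{lmm}

\begin{proof}
Write $X_s=\langle v_s,G\rangle$ and $X_s'=\langle v_s,G'\rangle$, where $G,G'$ are independent standard Gaussian vectors in some $\R^m$, with density $\varphi$. Then $|v_s-v_t|=d(s,t)$. Let $V_s$ be the polyhedron of those $y\in\R^m$ for which $s$ maximizes $\langle v_\cdot,y\rangle+f$. Keep only the $s$ for which $V_s$ has an interior point. These polyhedra cover $\R^m$ and have disjoint interiors. For $s\ne t$ let $\gamma_{st}$ be the integral of $\varphi$ over $V_s\cap V_t$ with respect to $(m-1)$-dimensional measure. On this face the outer normal of $V_s$ is $(v_t-v_s)/d(s,t)$. Since $y\varphi(y)=-\nabla\varphi(y)$, the divergence theorem gives
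\begin{equation}\label{budget}
\E[X_{\tau_0}]=\sum_s\sum_{t\ne s}\gamma_{st}\frac{\langle v_s,v_s-v_t\rangle}{d(s,t)}=\sum_{\{s,t\}}\gamma_{st}\,d(s,t),
\end{equation}
where the last sum is over unordered pairs.

Next we count the visits of $G_\vartheta=G\cos\vartheta+G'\sin\vartheta$ to $V_s\cap V_t$. This set lies in a hyperplane, at distance $h$ from the origin, say. The normal component of $G_\vartheta$ is $R\cos(\vartheta-\Theta)$, where $\P[R>h]=e^{-h^2/2}$ and $\Theta$ is uniform and independent of $R$. So the expected number of visits to the hyperplane during $[0,\theta]$ is $\theta e^{-h^2/2}/\pi$. The tangential component is independent of the normal one, and is thus standard Gaussian at each visit. Consequently the expected number of visits to $V_s\cap V_t$ is $\sqrt{2/\pi}\,\theta\gamma_{st}$.

The maximizer changes finitely often during $[0,\theta]$, and it can pass between $s$ and $t$ only at such a visit. If $d(\tau_0,\tau_\theta)\ge\rho$, then by \eqref{chain} the sum of $\min\{1,(d(s,t)/\rho)^{1/H}\}$ over its jumps is at least $c$. Markov's inequality gives the first claim with
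$$
\psi(\rho)=C\sum_{\{s,t\}}\gamma_{st}\,d(s,t)\min\left\{\frac{\rho}{d(s,t)},\Big(\frac{d(s,t)}{\rho}\Big)^{\frac1H-1}\right\}.
$$
Because $H<1$, the minimum has a sum at most $C$ over the values $2^j\rho$. The second claim now follows from \eqref{budget}.
\end{proof}

\begin{lmm}\label{lmm:create}
There is $c_1\in(0,1)$, depending only on $H$ and $L$, with the following property. If $f\in C(T)$ satisfies $f\le f(t)+R$ on $B=B(t,R)$, then
$$
\P\big[X+f\in\Pk(B,c_1R)\big]\ge c_1 .
$$
\end{lmm}

\begin{proof}
Dividing $X$ and $f$ by $R$ and $\dist$ by $R^{1/H}$, we may take $R=1$. Put
$$
K=4(8C_0+1),\qquad D=4K+2,\qquad \zeta=1/(32C_0).
$$
Let $S\subset B$ be a finite set containing $t$. We apply Lemma \ref{lmm:stable} to the drift $f-Kd^2(\cdot,t)$. Thus $p:=\tau_0$ is the maximizer on $S$ of
$$
Y=X+f-Kd^2(\cdot,t).
$$
From $Y_p\ge Y_t$ we get $Kd^2(p,t)\le\osc_BX+1$. By \eqref{osc},
\begin{equation}\label{inside}
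\P[d(p,t)\le1/2]\ge7/8 .
\end{equation}

\emph{Step 1: the maximum is sharp at some scale.} Let $E_\rho$ be the event that some $x\in S$ has
$$
\rho<d(x,p)<2\rho\quad\mbox{and}\quad Y_x>Y_p-D\rho^2 .
$$
Let $\omega$ be the supremum of $|X_s-X_{s'}|$ over $s,s'\in B$ with $d(s,s')\le3\rho$. By \eqref{modulus} there is a constant $\rho_0\le1/(8D)$ such that $\P[\omega\ge1/(32D)]\le1/16$ for all $\rho\le\rho_0$. Take such a $\rho$, and put $\theta=8D\rho\le1$.

Condition on $X$, suppose that $E_\rho$ holds and $\omega<1/(32D)$, and fix $x$ as above. The event $X'_x-X'_p\ge\rho$ has probability greater than $1/8$. By \eqref{osc}, the event $\osc_{B(p,\zeta\rho)}X'>\rho/2$ has probability at most $1/16$. So with conditional probability at least $1/16$ we have $X_x'-X_q'\ge\rho/2$ for all $q\in S\cap B(p,\zeta\rho)$. The point $\tau_\theta$ maximizes
$$
Y^\theta=Y+X'\sin\theta-X(1-\cos\theta),
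$$
and for all these $q$ we then have
$$
Y^\theta_x-Y^\theta_q>-D\rho^2+\frac{\theta\rho}{4}-\frac{\theta^2\omega}{2}\ge-D\rho^2+2D\rho^2-D\rho^2=0 .
$$
Hence $d(\tau_\theta,p)>\zeta\rho$. Lemma \ref{lmm:stable} yields
$$
\P[E_\rho]\le\frac1{16}+\frac{128D}{\zeta}\,\psi(\zeta\rho).
$$
Also $\sum_j\psi(\zeta2^{-j}\rho_0)\le C$. So there is a constant $J$, not depending on $S$ or $f$, such that $\P[E_\rho]\le1/8$ for some $\rho=2^{-j}\rho_0$ with $0\le j\le J$. Fix this $\rho$.

\emph{Step 2: removal of the quadratic term.} For $q\in B$ the function $k_q(x)=\E[X_x(X_q-X_t)]$ belongs to the Cameron--Martin space of $X$ and has norm $d(q,t)\le1$. Expanding the square gives
$$
d^2(x,t)-d^2(p,t)=d^2(x,p)+2\big(k_p(x)-k_p(p)\big).
$$
Outside $E_\rho$ the function $g=X+f-2Kk_p$ therefore satisfies
$$
g(x)-g(p)=Y_x-Y_p+Kd^2(x,p)\le-D\rho^2+4K\rho^2=-2\rho^2
$$
for all $x\in S$ with $\rho<d(x,p)<2\rho$. Replacing $k_p$ by $k_q$ changes the left side by at most $2Kd(x,p)d(p,q)$. This is at most $\rho^2$ if $d(p,q)\le\rho/(4K)$.

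Let $\mathcal{A}_S$ be the set of functions $g$ for which there is $p'\in S\cap B(t,1/2)$ with
\begin{equation}\label{annulus}
g(x)\le g(p')-\rho^2\quad\mbox{whenever }x\in S,\ \rho<d(x,p')<2\rho .
\end{equation}
Since $\rho\ge c$, the ball $B$ has a $\rho/(4K)$-net of at most $C$ points. By \eqref{inside} and Step 1, some deterministic $q$ in the net satisfies $\P[X+f-2Kk_q\in\mathcal{A}_S]\ge c$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality,
$$
\P[X+f-2Kk_q\in\mathcal{A}_S]\le e^{2K^2}\,\P[X+f\in\mathcal{A}_S]^{1/2}.
$$
Thus $\P[X+f\in\mathcal{A}_S]\ge c$.

\emph{Step 3: passage to the whole ball.} Take increasing finite sets $S_k\ni t$ whose union is dense in $B$. Along a subsequence $\rho$ is constant. With probability at least $c$, the function $g=X+f$ lies in $\mathcal{A}_{S_k}$ for infinitely many $k$ of this subsequence. Let $p'$ be a limit point of the corresponding points. The open annulus $\{\rho<d(\cdot,p')<2\rho\}$ is contained in $B$, and by continuity the inequality in \eqref{annulus} holds throughout it. Taking $U=\{d(\cdot,p')<3\rho/2\}$ we find $g\in\Pk(B,\rho^2/2)$.
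\end{proof}

Lemma \ref{lmm:create} needs a point near which the drift does not rise much. Such points are found by climbing, as in Ekeland's variational principle \cite{Ekeland}.

\begin{lmm}\label{lmm:flat}
Let $B=B(t,r)$, and let $T_0\ni t$ be a countable dense subset of $T$. Let $g\in C(T)$ satisfy $\osc_Bg\le Ar$, where $A\ge1$, and let $0<\delta\le1$. Put
$$
R=(6L^2)^{-\frac1{1-H}}(\delta/A)^{\frac H{1-H}}\,r .
$$
Then there is $s\in T_0$ such that $B(s,R)\subset B$ and $g\le g(s)+\delta R$ on $B(s,R)$.
\end{lmm}

\begin{proof}
Start from $s_0=t$. As long as $g\le g(s_i)+\delta R$ fails on $B(s_i,R)$, choose $s_{i+1}\in T_0$ with $d(s_i,s_{i+1})\le2R$ and $g(s_{i+1})>g(s_i)+\delta R$. Let $k=\lceil Ar/(\delta R)\rceil\le2Ar/(\delta R)$. For $i\le k$, \eqref{chain} and the choice of $R$ give
$$
d(t,s_i)+R\le3L^2k^HR\le r .
$$
So $B(s_i,R)\subset B$. The construction stops before $s_k$ is reached, since otherwise $\osc_Bg>k\delta R\ge Ar$.
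\end{proof}

\begin{lmm}\label{lmm:boost}
For every $f\in C(T)$, every ball $B=B(t,r)$ and $0<u<1$,
$$
\P\big[X+f\notin\Pk(B,ur)\big]\le C\Big(1+\frac{\osc_Bf}{r}\Big)u^c .
$$
\end{lmm}

\begin{proof}
We use sprinkling. Let $b=c_1^2/(64C_0)$ and $b_i=b^i\sqrt{1-b^2}$. We may assume that $X=\sum_{i\ge0}b_iX^{(i)}$, where the $X^{(i)}$ are independent copies of $X$. The series converges uniformly almost surely. Put
$$
g_i=f+\sum_{l<i}b_lX^{(l)},\qquad Z=\osc_Bf+\sum_{l\ge0}b_l\osc_BX^{(l)},
$$
and $\mathcal{F}_i=\sigma(X^{(l)}:l<i)$. Apply Lemma \ref{lmm:flat} to $g_i$ with $\delta=b_i$ and $A=1+\lfloor\osc_Bg_i/r\rfloor\le1+Z/r$, taking the first suitable point of $T_0$. This gives an $\mathcal{F}_i$-measurable ball $B_i\subset B$ of radius $R_i$, with countably many possible values.

Say that trial $i$ \emph{succeeds} if $g_{i+1}\in\Pk(B_i,c_1b_iR_i)$. By Lemma \ref{lmm:create}, applied to $X^{(i)}+g_i/b_i$, this has probability at least $c_1$ given $\mathcal{F}_i$. For $k\ge1$, say that trial $i$ is \emph{spoiled at} $i+k$ if
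$$
b_{i+k}\osc_{B_i}X^{(i+k)}>2^{-k-1}c_1b_iR_i .
$$
By \eqref{osc} this has probability at most $2^{k+1}b^kC_0/c_1\le4^{-k}c_1/4$ given $\mathcal{F}_i$. If trial $i$ succeeds and is never spoiled, then $X+f\in\Pk(B,c_1b_iR_i/2)$.

Define stopping times $i_0=0,i_1,\dots$ as follows. If trial $i_n$ fails, put $i_{n+1}=i_n+1$. If it succeeds and is first spoiled at $l$, put $i_{n+1}=l+1$. Otherwise all later stopping times are infinite. With $z=1+c_1/4$ we have, on $\{i_n<\infty\}$,
$$
\E\big[z^{i_{n+1}-i_n}\mathbf{1}_{\{i_{n+1}<\infty\}}\,\big|\,\mathcal{F}_{i_n}\big]\le z(1-c_1)+\frac{c_1}4\sum_{k\ge1}2^{k+1}4^{-k}\le1-\frac{c_1}4 .
$$
Hence there is almost surely a last finite value $I$ among the $i_n$, and
$$
\E[z^I]\le\sum_{n\ge0}(1-c_1/4)^n=4/c_1 .
$$
Trial $I$ succeeds and is never spoiled, and
$$
c_1b_IR_I/2\ge c\,b^{\frac I{1-H}}(1+Z/r)^{-\frac H{1-H}}\,r .
$$
So $X+f\notin\Pk(B,ur)$ implies that $b^I\le Cu^{(1-H)/2}$ or $1+Z/r\ge u^{-(1-H)/(2H)}$. Since $\E[Z]\le\osc_Bf+Cr$, Markov's inequality for $z^I$ and for $1+Z/r$ completes the proof.
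\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We treat $Y=X+f$ directly. Let $0<v<1$ and $r=\epsilon/v$. A maximal set of points with mutual $d$-distances greater than $2r$ has at least $N(2r)\ge cv^CN(\epsilon)$ elements. The balls of radius $r$ about them are disjoint. For each such ball $B$, Lemma \ref{lmm:boost} gives $\P[Y\notin\Pk(B,\epsilon)]\le Cv^c$. By Markov's inequality, outside an event of probability $Cv^c$ we have $Y\in\Pk(B,\epsilon)$ for more than half of the balls. Then $M_Y(\epsilon)>cv^CN(\epsilon)$. This proves \eqref{lower} after a change of constants, and the first inequality in \eqref{mean} follows.

Assume now bounded turning. Take a set of at least two points $t_i$ satisfying \eqref{sep} for $Y$, and let $r_i$ be the $d$-distance from $t_i$ to the nearest other point. The two are joined by a compact connected subset of $B(t_i,Cr_i)$, so
$$
\osc_{B(t_i,Cr_i)}Y>\epsilon .
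$$
At most $N(\epsilon)$ points have $r_i>2\epsilon$. For each $l\ge0$ fix a minimal cover of $T$ by balls of radius $2^{-l-1}\epsilon$. A ball of this cover contains at most one point with $2^{-l}\epsilon<r_i\le2^{1-l}\epsilon$. If it contains one, then $Y$ oscillates by more than $\epsilon$ on the concentric ball of radius $C2^{-l}\epsilon$. By \eqref{osc} and the assumption on $f$,
$$
\E[M_Y(\epsilon)]\le N(\epsilon)+C\sum_{l\ge0}N(2^{-l-1}\epsilon)\,e^{-c4^l}\le CN(\epsilon).
$$

For $\epsilon=2^{-j}$, \eqref{as} follows from \eqref{lower}, \eqref{mean} and the Borel--Cantelli lemma. It extends to all small $\epsilon$ because $M_Y$ and $N$ are monotone and $N(\epsilon/2)\le CN(\epsilon)$.
\end{proof}

\section{Applications and Examples}

In this section the constants may depend on all the data in the hypotheses.

\subsection*{Changes of Parameter}

Let $\sigma$ be nondecreasing and positive on $(0,\infty)$. Suppose that for some $0<H_0\le H_1<1$,
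\begin{equation}\label{sigma}
c\lambda^{H_0}\le\frac{\sigma(\lambda r)}{\sigma(r)}\le C\lambda^{H_1},\qquad 0<r\le\lambda r\le\sqrt n .
\end{equation}
For fields governed by such a function, the Kolmogorov--\v{C}entsov condition stays necessary when the parametrization is chosen after the sample is seen.

\begin{cor}\label{cor:param}
Let $T=[0,1]^n$ and $d_X(s,t)\asymp\sigma(|t-s|)$ for $s\neq t$, with $\sigma$ as in \eqref{sigma}. Almost surely the following holds for all $m\ge1$, all $a>0$ and all continuous maps $h:[0,1]^m\to T$ whose image has an interior point. If $X\circ h$ is H\"older continuous of order $a$, then
$$
d_X(s,t)\le c_\delta|t-s|^{\frac{an}{m}-\delta}\quad\mbox{for every }\delta>0 .
$$
In particular, almost surely, there is a homeomorphism $h$ of $T$ that makes $X\circ h$ H\"older continuous of every order below $H$ if and only if \eqref{KC} holds.
\end{cor}

\begin{proof}
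Define $\dist(s,t)$ as the infimum of $\sum_i\sigma(|t_i-t_{i-1}|)^{1/H_1}$ over all chains from $s$ to $t$. By the upper bound in \eqref{sigma}, a step of length $x\le|t-s|$ contributes at least $c\,\sigma(|t-s|)^{1/H_1}x/|t-s|$. A longer step contributes at least $\sigma(|t-s|)^{1/H_1}$. Hence $\dist^{H_1}\asymp d_X$. By the lower bound in \eqref{sigma} this metric is doubling. So Lemma \ref{lmm:boost} applies.

Fix a cube $Q\subset T$ with rational vertices. For large $j$ it contains $c_Q2^{jn}$ disjoint $d_X$-balls of radius $c\sigma(2^{-j})$. Put $\epsilon_j=j^{-C}\sigma(2^{-j})$ with $C$ large. By Lemma \ref{lmm:boost}, Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $j$ we have $X\in\Pk(B,\epsilon_j)$ for at least half of these balls $B$. Fix a sample for which this holds for every $Q$.

The image of $h$ contains some $Q$. Since $h$ maps compact connected sets to compact connected sets, preimages of points satisfying \eqref{sep} for $X$ satisfy it for $X\circ h$. Thus $M_{X\circ h}(\epsilon_j)\ge c_Q2^{jn}/2$. If $X\circ h$ is H\"older continuous of order $a$ with constant $\Lambda$, then two points satisfying \eqref{sep} are at distance at least $(\epsilon/\Lambda)^{1/a}$, as one sees on the segment between them. So $M_{X\circ h}(\epsilon)=O(\epsilon^{-m/a})$. Comparing the two bounds gives $\sigma(2^{-j})=O(j^C2^{-jan/m})$, which is the first claim. For the second take $m=n$. If \eqref{KC} holds, the identity works by the Kolmogorov--\v{C}entsov theorem.
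\end{proof}

For example, if $d_X(s,t)\asymp|t-s|^H$ with $H<1$, then along no space-filling curve is $X$ H\"older continuous of an order above $H/n$.

\subsection*{Anisotropic Fields}

Theorem \ref{thm:main}, with $H=\max_iH_i$ and $\dist(s,t)=\sum_i|t_i-s_i|^{H_i/H}$, gives the following.

\begin{cor}
Let $T=[0,1]^n$ and $d_X(s,t)\asymp\sum_i|t_i-s_i|^{H_i}$, where $0<H_i<1$ for all $i$. Put $q=\sum_i1/H_i$. Then $\E[M_X(\epsilon)]\asymp\epsilon^{-q}$ for $\epsilon\le1$, and almost surely
$$
\lim_{\epsilon\to0}\frac{\log M_X(\epsilon)}{\log(1/\epsilon)}=q .
$$
\end{cor}

The solution of the heat equation on the line with additive space-time white noise has exponents $1/4$ and $1/2$ on compact rectangles away from time zero (see \cite{Xiao}). So in that case $q=6$.

\subsection*{Fields with Drift}

No deterministic continuous drift, however irregular, removes the local maxima. To see this, let $u\to0$ in Lemma \ref{lmm:boost} for a countable base of balls.

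\begin{cor}
Let $T$ be doubling, let \eqref{two-sided} hold with $0<H<1$, and let $f\in C(T)$. Then the local maxima of $X+f$ are almost surely dense in $T$.
\end{cor}

\subsection*{Height Functions on Fractals}

If $T\subset\R^m$ and $X_t=\langle G,t\rangle$ with $G$ standard Gaussian, then $d_X$ is the Euclidean distance. Theorem \ref{thm:main} becomes a statement about deterministic sets.

\begin{cor}
Let $T\subset\R^m$ be compact and of bounded turning. Suppose that the Euclidean distance on $T$ is comparable to the $H$th power of a metric, $0<H<1$. Then for almost every $v\in\R^m$ the upper and lower limits of
$$
\frac{\log M_{\langle v,\cdot\rangle}(\epsilon)}{\log(1/\epsilon)},\qquad\epsilon\to0,
$$
are the upper and lower box dimensions of $T$.
\end{cor}

Thus a single typical height function reveals the dimension of such a set, although the image of that function has dimension at most one. For the von Koch curve the limit is $\log4/\log3$.

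\subsection*{Islands}

Let $I(u,A)$ be the number of connected components of $\{X>u\}$, or \emph{islands}, with Lebesgue measure at least $A$. To explain Kor\v{c}ak's empirical law, Mandelbrot \cite{Mandelbrot} argued by scaling that for a fractional Brownian surface this number grows like $A^{-(2-H)/2}$. We show that this exponent already follows from the two-point condition.

Let $T=[0,1]^n$ and $d_X(s,t)\asymp|t-s|^H$, $0<H<1$. Let $\mu$ be the image of the Lebesgue measure under $X$. As in Berman \cite{Berman},
\begin{equation}\label{berman}
\E\big[|\hat\mu(\lambda)|^2\big]=\int_T\!\int_Te^{-\lambda^2d_X^2(s,t)/2}\,\ud s\,\ud t\le C\min\{1,|\lambda|^{-n/H}\}.
\end{equation}
So $\mu$ almost surely has a density $\ell\in L^2(\R)$, the \emph{local time}.

\begin{thm}\label{thm:islands}
Let $T=[0,1]^n$ and $d_X(s,t)\asymp|t-s|^H$ with $0<H<1$. Almost surely, for Lebesgue almost every level $u$ with $\ell(u)>0$,
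$$
\lim_{A\to0}\frac{\log I(u,A)}{\log(1/A)}=1-\frac Hn .
$$
\end{thm}

\begin{proof}
Fix $a<H$, and let $\Lambda$ be the random H\"older constant of $X$ of order $a$.

\emph{Upper bound.} Let $u$ be a Lebesgue point of $\ell$ in the range of $X$. Let $A\le1$ and $\eta=\Lambda A^{a/n}$. We claim that every island of measure at least $A$ meets $\{u<X\le u+3\eta\}$ in measure at least $cA$. This is clear if $X\le u+2\eta$ on the island. Otherwise, since $X=u$ on its nonempty boundary, the island contains a point $s$ with $X_s=u+2\eta$. It then contains all points of $T$ within Euclidean distance $A^{1/n}$ of $s$, and $u+\eta\le X\le u+3\eta$ at these points. Thus
$$
cA\,I(u,A)\le\mu\big((u,u+3\eta]\big)=O(A^{a/n}).
$$
Letting $a\uparrow H$ shows that the upper limit is at most $1-H/n$.

\emph{Lower bound.} Lemma \ref{lmm:boost} provides the peaks, and we must show that their heights are spread over the levels. Fix a small $\delta>0$. For large $j$ put
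$$
r=2^{-j},\qquad\eta=r^{H+\delta},\qquad b=r^{2\delta}.
$$
Take one independent copy $\tilde X$ of $X$ and set
$$
X'=\sqrt{1-b^2}\,X-b\tilde X,\qquad X''=bX+\sqrt{1-b^2}\,\tilde X .
$$
These are independent copies of $X$, and $X=Y+bX''$ with $Y=\sqrt{1-b^2}\,X'$.

Divide $T$ into cubes $Q$ of side $r$ with centers $t_Q$. The ball $B_Q=B(t_Q,cr^H)$ lies in the interior of $Q$. Call $Q$ \emph{good} if $Y\in\Pk(B_Q,8\eta)$. By Lemma \ref{lmm:boost}, $Q$ is bad with probability at most $Cr^{c\delta}$. For a good cube let $p_Q$ be the first point of a fixed countable dense set that can serve as $p$ in the definition of $\Pk(B_Q,8\eta)$. For a bad cube let $p_Q=t_Q$. Put
$$
z_Q=Y_{p_Q}+bX''_{t_Q}-4\eta .
$$
By \eqref{osc} and the Borel--Cantelli lemma, almost surely for all large $j$ we have $b\osc_QX''\le\eta$ for every $Q$. Suppose then that $Q$ is good and $|u-z_Q|\le\eta$. We get $X_{p_Q}\ge u+2\eta$, while $X<u$ on the boundary of an open set $U$ with $p_Q\in U\subset B_Q$. So $B_Q$ contains an island at level $u$, of measure at least $c(\eta/\Lambda)^{n/a}$.

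To count these cubes let $\phi=(2\eta)^{-1}\mathbf{1}_{[-\eta,\eta]}$ and
$$
F_j=r^n\sum_Q\phi(\cdot-z_Q)=F_j^{\rm good}+F_j^{\rm bad},
$$
the sum being split into good and bad cubes. Then $\E[\|F_j^{\rm bad}\|_1]\le Cr^{c\delta}$. We compare $F_j$ with $\ell$ by the Fourier transform. First,
$$
|\hat F_j(\lambda)-\hat\mu(\lambda)|\le|\lambda|\,r^n\sum_Q\big(\osc_QX'+\osc_QX''+5\eta\big),
$$
and by \eqref{osc} the right side has second moment at most $C\lambda^2r^{2H}$. Second, conditioning on $X'$ gives
$$
\E\big[|\hat F_j(\lambda)|^2\big]\le|\hat\phi(\lambda)|^2r^{2n}\sum_{Q,Q'}e^{-b^2\lambda^2d_X^2(t_Q,t_{Q'})/2}\le r^n|\hat\phi(\lambda)|^2+C|b\lambda|^{-n/H}.
$$
Use the first estimate for $|\lambda|\le r^{-H/2}$. For the remaining $\lambda$ use the second one and \eqref{berman}. By Plancherel's theorem,
$$
\E\big[\|F_j-\ell\|_2^2\big]\le C\Big(r^{\frac H2}+r^{n-H-\delta}+r^{\frac{n-H}2-\frac{2\delta n}H}\Big).
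$$
For small $\delta$ all three exponents are positive. Hence almost surely
$$
\sum_j\big(\|F_j-\ell\|_2^2+\|F_j^{\rm bad}\|_1\big)<\infty ,
$$
and $F_j^{\rm good}(u)\to\ell(u)$ for almost every $u$.

The number of good cubes with $|u-z_Q|\le\eta$ is $2\eta r^{-n}F_j^{\rm good}(u)$. So for almost every $u$ with $\ell(u)>0$, and all large $j$,
$$
I\big(u,c(\eta/\Lambda)^{n/a}\big)\ge\ell(u)\,r^{H+\delta-n}.
$$
Since $I(u,\cdot)$ is monotone, the lower limit is at least
$$
\frac{a(n-H-\delta)}{n(H+\delta)} .
$$
Let $\delta\downarrow0$ and $a\uparrow H$ along sequences.
\end{proof}

\end{document}
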